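# For Most Large Square Systems of Equations, the Minimal ℓ¹-norm Near-Solution Loses Stability by an Inverse-Square Law

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let Φ be an $n$ by $n$ matrix with independent columns, uniform on the unit sphere. Let $C(\Phi,k)$ be the largest factor by which noise-tolerant $\ell^1$ minimization can amplify noise when the underlying vector has at most $k$ nonzeros. Donoho proved that $C$ stays bounded when $k/n$ is small, although Φ is poorly conditioned. We determine how this protection is lost.

Put $\rho^*=P\{|N(0,1)|>\sqrt{2\log 2}\}=0.2390\ldots$ and $\Delta=\rho^*-k/n$. Throughout the range $n^{-1/2}\ll\Delta\ll1$ we prove
$$C(\Phi,k)\sim \frac{J}{2\log 2}\cdot\frac1{\Delta^{2}},$$
where $J\approx0.66$ is the value of an explicit variational problem. When $\sqrt n\,\Delta$ converges, $C/n$ has a limit law, which we identify. Beyond that window $C\sim2\|\Phi^{-1}\|$, so in the worst case $\ell^1$ minimization is twice as bad as inverting the matrix.

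We also treat $n$ by $n+d$ systems with $d=o(n)$, and obtain the exact tradeoff among sparsity, noise amplification and missing equations.

**Key Words and Phrases.** Approximate Sparse Solutions. Noise Amplification. Critical Window. Hard Edge of Random Matrices. Spherical Spin Glasses.

## 1 Introduction

A square random system has exactly one solution, so sparsity is not needed to identify it. Sparsity is still useful, because it can protect against noise. Consider
$$(P_{1,\epsilon})\qquad \min\|\alpha\|_1\ \text{ subject to }\ \|y-\Phi\alpha\|_2\le\epsilon ,$$
and define
$$C(\Phi,k)=\sup\ \|\hat\alpha_{1,\epsilon}-\alpha_0\|_2/\epsilon .$$
The supremum is over all $\epsilon>0$, all $\alpha_0$ with at most $k$ nonzeros, all $y$ with $\|y-\Phi\alpha_0\|_2\le\epsilon$, and all minimizers $\hat\alpha_{1,\epsilon}$.

For most square matrices with unit columns, plain inversion has worst-case amplification $\|\Phi^{-1}\|$, which is of order $n$ [12]. The first theorem of Donoho [8] says that $C(\Phi,\rho n)$ is nevertheless bounded for some $\rho>0$. We ask: *as $k$ grows, how does the poor conditioning of Φ come back?*

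### 1.1 Background

Stability at proportional sparsity was established in [8] and by Candès, Romberg and Tao [3]. Exact noise sensitivity was later studied for noise and signals independent of the matrix [10]. That is a different problem from ours, in which both may depend on Φ.

The number $\rho^*$ is familiar from noiseless problems. It is the endpoint of Donoho's neighborliness curve [9], and Dwork, McSherry and Talwar [11] showed that it is the breakdown point of $\ell^1$ decoding. Karmalkar and Price [15] showed that oversampling by $O(\Delta^{-2})$ suffices to come within Δ of it.

Gordon's inequality [13], applied as in Stojnic [18], shows that $C$ is bounded for fixed $\Delta>0$. For small Δ it gives an upper bound of about $\Delta^{-2}/(2\log2)$; see Remark 1. Refined comparison inequalities improve such threshold bounds [19], but they too are one-sided. Thus the location $\rho^*$ is not new. To our knowledge, the sharp growth of $C$, its limit law, and its value above $\rho^*$ are.

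### 1.2 This Paper

We show that three regimes meet at $\rho^*$.

- When $n^{-1/2}\ll\Delta\ll1$, the worst error is carried by the lowest $O(n\Delta^2)$ singular vectors, and $\Delta^2C$ converges to a constant near $0.48$. This is strictly below the value $0.72$ given by Gordon's inequality.
- When $\Delta=O(n^{-1/2})$, individual singular values matter, and $C/n$ remains random in the limit.
- Past that window, the lowest singular vector alone produces the error $2\epsilon\|\Phi^{-1}\|$, up to a factor $1+o(1)$. This is the full diameter of the set of near-solutions.

The proof in [8] bounds the error by a relaxed problem over a cone. We show that this relaxation is asymptotically exact in all three regimes. We then convert it into the maximum of a Gaussian field over the part of a sphere lying inside an ellipsoid. In the first regime, that maximum is the ground state of a spherical spin glass. We do not determine the limit of $C$ at a fixed $\Delta>0$.

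Section 2 treats square systems and Section 3 treats slightly underdetermined ones. Unsubscripted norms are Euclidean or operator norms. Decimal values are numerical evaluations and are not used in the proofs.

### 1.3 Potential Applications

The results give a design rule. To keep the amplification below a large level $C\ll n$, one may use a fraction of nonzeros up to about $\rho^*-\sqrt{0.48/C}$, and no more. By Section 3, this costs as much sparsity as discarding about $5n/C$ equations costs in the noiseless problem.

They also give a warning. In a square system, noiseless experiments show perfect recovery at every sparsity. Such experiments cannot reveal that, above $\rho^*$, the $\ell^1$ criterion doubles the worst-case error.

## 2 The Case $m=n$

Let $Z$ be standard normal, and let $(Z,Z_q)$ be a standard normal pair with correlation $q$. Put $\tau=\sqrt{2\log2}$, so that $\rho^*=P\{|Z|>\tau\}$ and
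$$E|Z|1_{\{|Z|>\tau\}}=E|Z|1_{\{|Z|\le\tau\}}.\tag{2.1}$$
Define
$$f(u)=2(|u|-\tau)_+-|u|+2\tau\rho^*,\qquad \xi(q)=Ef(Z)f(Z_q).$$
The function $f$ is even, $|f'|=1$ almost everywhere, and $Ef(Z)=0$ by (2.1). By Hermite expansion, ξ is an even power series with nonnegative coefficients, with $\xi(0)=0$ and $\xi'(1)=1$. Since $f''=2(\delta_\tau+\delta_{-\tau}-\delta_0)$,
$$\xi''(q)=\frac{2}{\pi\sqrt{1-q^2}}\Big(1-4\cdot2^{-\frac1{1-q^2}}+2\cdot4^{-\frac1{1+q}}+2\cdot4^{-\frac1{1-q}}\Big).$$

Call κ *admissible* if $\kappa(q)=\mu+\int_0^q\gamma\,\xi''$, where $\mu>0$ and γ is bounded, nonnegative and nondecreasing on $[0,1)$. Set
$$J=\inf_{\kappa\text{ admissible}}\Big(\int_0^1\kappa\Big)^{1/2}\int_0^1\frac{\xi''}{\sqrt\kappa}.\tag{2.2}$$

The limit law involves two independent random objects. The first is the *hard-edge sequence* $0<\zeta_1\le\zeta_2\le\cdots$. If $s_1\le s_2\le\cdots$ are the singular values of a square matrix with iid $N(0,1/n)$ entries, then $(ns_1,\ldots,ns_p)$ converges in law to $(\zeta_1,\ldots,\zeta_p)$ for each $p$ [17].

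The second is the centered Gaussian field $H$ on finitely supported unit sequences with
$$EH(a)H(b)=\xi(\langle a,b\rangle),$$
taken continuous on each finite-dimensional sphere. Define
$$W(t)=\inf\Big\{\Big(\sum_j\zeta_j^2a_j^2\Big)^{1/2}:\ H(a)>2\tau t\Big\}.\tag{2.3}$$
The values of $H$ at the coordinate vectors are iid, so $\zeta_1\le W(t)<\infty$ almost surely.

**Theorem 2.1** *Let Φ be $n$ by $n$, with independent columns uniform on $\mathbf S^{n-1}$. Write $k=\rho^*n-t_n\sqrt n$.*

*(a) If $t_n\to\infty$ and $t_n=o(\sqrt n)$, then*
$$(\rho^*-k/n)^2\,C(\Phi,k)\to J/\tau^2\quad\text{in probability.}$$

*(b) If $t_n\to t\in\mathbf R$, then $C(\Phi,k)/n$ converges in law to $2/W(t)$.*

*(c) If $t_n\to-\infty$, then $C(\Phi,k)/\|\Phi^{-1}\|\to2$ in probability. In particular, for $x>0$,*
$$P\{C(\Phi,k)\le xn\}\to\exp(-2/x-2/x^2).$$

### 2.1 Proof Outline

So that the lemmas also serve Section 3, we allow $m=n+d$ columns and write $k=\rho^*m-t\sqrt m$, with $t=t_n$. We fix a scale $T=T_n$, with either $T=1$ or $T\to\infty$, such that
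$$T=o(\sqrt n),\qquad t=O(T),\qquad 0\le d=O(T^2).\tag{2.4}$$

Write $\Phi=GR^{-1}$, where $G$ has iid $N(0,1/n)$ entries and $R=\mathrm{diag}(R_i)$ holds its column norms. Standard χ² estimates give
$$\|R-I\|=o_P(1),\qquad\|R-I\|_F=O_P(1).\tag{2.5}$$
Write $G^TG=VS^2V^T$, where $S=\mathrm{diag}(s_1\le\cdots\le s_m)$ and $V$ is Haar orthogonal and independent of $S$. Then
$$\|\Phi RVa\|=\|Sa\|\qquad\text{for all }a\in\mathbf R^m.$$

We may suppose that $V$ comes from the QR factorization $X=\sqrt m\,VU$ of an $m$ by $m$ standard Gaussian matrix $X$ independent of $S$. With $X_i$ the rows of $X$, put
$$Y(a)=m^{-1/2}\sum_{i=1}^m\big[f(\langle X_i,a\rangle)-Ef(\|a\|Z)\big].$$
On unit vectors, $Y$ has the same covariance as $H$. Finally, set $z_j=ns_j/T^2$ and
$$\mathcal K(x)=\Big\{a:\|a\|=1,\ \sum_jz_j^2a_j^2\le x^2\Big\},\qquad M_n(x)=T^{-1}\max_{\mathcal K(x)}Y,$$
with $\max\emptyset=-\infty$.

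The theorem rests on two lemmas, proved in Sections 2.4 and 2.5.

**Lemma 2.1** *Fix $x>0$ and $\eta\in(0,1)$. With probability tending to one, both implications hold:*
$$M_n(x)\le2\tau t/T-\eta\ \Longrightarrow\ C(\Phi,k)\le(1+\eta)\frac{2n}{xT^2},$$
$$M_n(x)\ge2\tau t/T+\eta\ \Longrightarrow\ C(\Phi,k)\ge(1-\eta)\frac{2n}{xT^2}.$$

**Lemma 2.2** *Suppose $T\to\infty$ and $d/T^2\to D$. If $x\ge0$ and $x+D>0$, then $M_n(x)$ converges in probability to*
$$\mathcal E(D,x)=\inf_{\nu>0,\ \kappa\text{ admissible}}\ \frac12\Big\{\nu x^2+\int_0^1\Big[\kappa+\xi''\,\frac{D+\sqrt{D^2+4\kappa/\nu}}{2\kappa}\Big]\Big\}.\tag{2.6}$$

**Proof of Theorem 2.1.** *(a)* Take $T=t_n$ and $D=0$. Admissible functions form a cone. With $A=\int\kappa$ and $B=\int\xi''\kappa^{-1/2}$,
$$\inf_{\nu,c>0}\tfrac12\big\{\nu x^2+cA+B/\sqrt{\nu c}\big\}=\big(2xB\sqrt A\big)^{1/2}.$$
Hence $\mathcal E(0,x)=\sqrt{2Jx}$. Here $J>0$ (Remark 1), so this function crosses $2\tau$ at $x=2\tau^2/J$. Applying Lemma 2.1 on either side of that point gives $C\sim Jn/(\tau^2t_n^2)$.

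*(b)* Take $T=1$ and put $W_n=2n/C(\Phi,k)$. Let $M_{n,p}(x)$ be the maximum of $Y$ over $\mathcal K(x)\cap\mathbf R^p$. Since the $z_j$ increase, truncating a member of $\mathcal K(x)$ and renormalizing keeps it in $\mathcal K(x)$. Lemmas 2.3 and 2.5 below therefore give, for every $\eta>0$,
$$\lim_{p\to\infty}\limsup_{n\to\infty}P\{M_n(x)>M_{n,p}(x)+\eta\}=0.$$

By the central limit theorem and Lemma 2.5, $Y$ converges in law to $H$ in the uniform norm on $\mathbf S^{p-1}$. By independence, this holds jointly with the convergence of $(z_j)_{j\le p}$.

The existence of $a\in\mathbf S^{p-1}$ with $\sum z_j^2a_j^2<x^2$ and $Y(a)>c$ is an open condition on $(z,Y)$. With weak inequalities it is a closed condition. Apply Lemma 2.1, and let $n\to\infty$, then $p\to\infty$, then $\eta\to0$. For $0<x<x'$ we get
$$\liminf P\{W_n\le x'\}\ge P\{W(t)<x\},$$
$$\limsup P\{W_n\le x\}\le P\{M(x')\ge2\tau t\},$$
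where $M(x')=\sup\{H(a):\sum\zeta_j^2a_j^2\le x'^2\}$.

The supremum of a separable centered Gaussian process with constant positive variance has no finite atom [6]. Conditioning on ζ, the last probability therefore equals $P\{M(x')>2\tau t\}$, which is at most $P\{W(t)\le x'\}$. So $W_n$ converges in law to $W(t)$.

*(c)* Two near-solutions differ by at most $2\epsilon\|\Phi^{-1}\|$, which gives the upper bound. Since $C$ increases with $k$, for the lower bound we may take $t_n\to-t_0$ with $t_0$ large and fixed, and $T=1$.

Let $e_1$ be the first coordinate vector. The event $Y(e_1)\ge2\tau t_n+\eta$ has limiting probability close to one when $t_0$ is large. On this event $M_n(x)\ge2\tau t_n+\eta$ for every $x\ge z_1$. As $z_1=ns_1$ is tight in $(0,\infty)$, Lemma 2.1 on a fine finite grid of values of $x$ gives $C\ge(1-2\eta)\,2/s_1$, with probability as close to one as desired.

By (2.5), $s_1\|\Phi^{-1}\|\to1$ in probability. Finally, $P\{\zeta_1\ge u\}=e^{-u-u^2/2}$ by [12]. QED

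**Remark 1.** Hölder's inequality, and the trial functions $\kappa=\mu+\xi'$, give
$$\Big(\int_0^1(\xi'')^{2/3}\Big)^{3/2}\le J\le2\sqrt{\xi(1)(1-\xi(1))}<1.$$
The two bounds are about $0.65$ and $0.67$.

A constant κ gives the value 1, which corresponds to Gordon's inequality. Indeed, for small fixed Δ, a standard Gaussian vector lies at distance at least about $2\tau\Delta\sqrt n$ from the cone $\{F_k\ge0\}$ of Section 2.3. That inequality then bounds $C$ by about $(\tau\Delta)^{-2}$.

**Remark 2.** For $k<n/4$, with probability tending to one, all $k$-sparse near-solutions lie within $O(\epsilon)$ of one another [8, Lemma 2.2]. Since $\rho^*<1/4$, Theorem 2.1 is unchanged if $\alpha_0$ is required to be a *sparsest* near-solution. For $k\ge n/4$, use monotonicity in $k$.

### 2.2 Control of Singular Values

Write $a_{>j}$ for the part of $a$ beyond coordinate $j$, and $a_{\le j}=a-a_{>j}$. For $L\ge1$ put
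$$\mathcal B(L)=\{a:\ \|a\|\le L,\ \ \|a_{>j}\|\le LT^2/j\ \text{ for all }j\ge1\}.$$
Let $\mathcal S(L)$ be the set of unit vectors in $\mathcal B(L)$.

**Lemma 2.3** *For $x\ge0$ and $\eta>0$ there is $L$ such that $P\{\mathcal K(x)\subset\mathcal S(L)\}\ge1-\eta$ for all $n$.*

**Proof.** For square matrices, Szarek [20] proved $P\{s_j\le\alpha j/n\}\le(c\alpha)^{j^2}$ with an absolute constant $c$. Adding columns increases $GG^T$. So for small α, with probability at least $1-\eta$, we have $ns_{d+j}\ge\alpha j$ for all $j$.

For $a\in\mathcal K(x)$ and $j\ge2d$, this gives $\|a_{>j}\|\le2xT^2/(\alpha j)$. For $j<2d$, use $\|a_{>j}\|\le1\le2d/j$ and (2.4). QED

Thus any $o_P$ estimate that is uniform on each $\mathcal S(L)$ is also uniform on each $\mathcal K(x)$.

We next count small singular values at every intermediate scale. The argument takes a second moment of the loop equation, a device used for β-ensembles in [2].

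**Lemma 2.4** *If $T\to\infty$ and $d/T^2\to D$, then $T^{-2}\sum_j\delta_{z_j^2}$ converges vaguely on $[0,\infty)$, in probability, to*
$$\varpi(du)=D\,\delta_0(du)+\frac{\sqrt{(4u-D^2)_+}}{2\pi u}\,du.$$
*This measure obeys*
$$\int\frac{\varpi(du)}{w+u}=\frac{D+\sqrt{D^2+4w}}{2w},\qquad w>0.\tag{2.7}$$

**Proof.** The eigenvalues of $GG^T$ have density
$$p(\lambda)\propto\prod_{i<j}|\lambda_i-\lambda_j|\prod_i\lambda_i^{(d-1)/2}e^{-n\lambda_i/2}.$$
Put $h=wT^4/n^2$, $v_i=\lambda_i/(\lambda_i+h)$, and $g_l=\sum_i(1-v_i)^l$. Direct calculation gives
$$\frac{2h}{p}\sum_i\partial_i(v_ip)=g_1^2+g_2+(d-1+nh)g_1-wT^4=:Q.$$
Since $v_ip$ vanishes at $\lambda_i=0$, integration by parts gives $EQ=0$ and
$$EQ^2=-2h\,E\sum_iv_i\partial_iQ\le2E\big[(2g_1+d+nh+2)g_1\big].$$

The identity $EQ=0$ implies $Eg_1^2=O(T^4)$. Since $nh=o(T^2)$, the inequality then gives $EQ^2=O(T^4)$. Also $g_2\le g_1$. Hence $g=g_1/T^2$ obeys $g^2+Dg-w\to0$ in probability.

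Now $T^{-2}\sum_j(w+z_j^2)^{-1}=(d/T^2+g)/w$, which converges to the right side of (2.7). The continuity theorem for Stieltjes transforms and the inversion formula complete the proof. QED

### 2.3 The Cone Condition on Low Singular Vectors

Define
$$F_k(\beta)=\max_{|I|=k}\big(\|\beta_I\|_1-\|\beta_{I^c}\|_1\big).$$
This function is positively homogeneous and 1-Lipschitz for the $\ell^1$ norm. As in [8], every error $e=\hat\alpha_{1,\epsilon}-\alpha_0$ obeys
$$F_k(e)\ge0,\qquad\|\Phi e\|\le2\epsilon.\tag{2.8}$$
We will show that on low singular vectors, $F_k$ is essentially $Y$ minus a constant.

**Lemma 2.5** *For $0<\delta\le2L$,*
$$E\sup\{|Y(a)-Y(b)|:\ a,b\in\mathcal B(L),\ \|a-b\|\le\delta\}\le c_LT\delta^{1/3}.$$
*In particular $\sup_{\mathcal B(L)}|Y|=O_P(T)$. The same bound on increments holds on $\mathcal S(L)$ for any centered Gaussian field whose increments have variance at most $\|a-b\|^2$, and so for $H$.*

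**Proof.** Since $f$ is 1-Lipschitz, $Y(a)-Y(b)$ has subgaussian norm $O(\|a-b\|)$. Truncating at coordinate $\lceil2LT^2/u\rceil$ shows that $\mathcal B(L)$ has a $u$-net of log-cardinality at most $\lceil2LT^2/u\rceil\log(10L/u)$. Apply Dudley's entropy bound, and note that $Y(0)=0$.

For $H$, the increment variance is $2(\xi(1)-\xi(q))\le2(1-q)$, where $q=\langle a,b\rangle$. QED

Choose $p$ with $T\sqrt m\ll p\ll m$, and let $U_p$ be the leading $p$ by $p$ block of $U$. By Bartlett's decomposition, its diagonal entries are $\chi_{m-i+1}/\sqrt m$ and its entries above the diagonal are $N(0,1/m)$, all independent. Hence
$$\|U_p-I\|=o_P(1).\tag{2.9}$$

**Lemma 2.6** *For each bounded Lipschitz $\varphi:\mathbf R^2\to\mathbf R$,*
$$\sup_{a,b\in\mathcal S(L)}\Big|\frac1m\sum_i\varphi\big(\sqrt m(Va)_i,\sqrt m(Vb)_i\big)-E\varphi(Z,Z_{\langle a,b\rangle})\Big|=o_P(1).$$
*The same holds with $RV$ in place of $V$.*

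**Proof.** The average is a Lipschitz function of the two vectors, with constant independent of $m$. By (2.5) and (2.9), we may replace $Va$ or $RVa$ by $Xa_{\le p}/\sqrt m$, and likewise for $b$.

For fixed $a,b$, Hoeffding's inequality bounds the probability of a given deviation by $2e^{-cm}$. The first $p$ columns of $X/\sqrt m$ have norm at most 2 with probability tending to one. So a union bound over a net of size $e^{O(p)}$ suffices. QED

These empirical laws have bounded second moments. Hence the conclusion extends to functions $\varphi(u,v)$ of linear growth that are continuous except where $|u|\in\{0,\tau\}$. Also, the $k$-th largest modulus among the entries of $\sqrt mVa$, or of $\sqrt mRVa$, tends to τ uniformly on $\mathcal S(L)$.

**Lemma 2.7** *For each $L$,*
$$\sup_{a\in\mathcal S(L)}\big|F_k(RVa)-Y(a)+2\tau t\big|=o_P(T).$$

**Proof.** We prove the estimate first for $X/\sqrt m$, then for $V$, then for $RV$.

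*Step 1.* For every $v$,
$$F_k(v)=\min_{u\ge0}\Big\{2ku+\sum_i\big(2(|v_i|-u)_+-|v_i|\big)\Big\}.$$
Take $v=Xb/\sqrt m$ with $b\in\mathcal S(L)$, and put $u=\tau r/\sqrt m$. The expression in braces is convex in $r$ and equals
$$r\,[Y(b/r)-2\tau t]+\sqrt m\,\psi(r),\qquad\psi(r)=E\big[2(|Z|-\tau r)_+-|Z|\big]+2\tau\rho^*r.$$
Here ψ is strictly convex, with $\psi(1)=\psi'(1)=0$.

Fix a small $\delta>0$. The expression is $O_P(T)$ at $r=1$, and at least $c_\delta\sqrt m-O_P(T)$ at $r=1\pm\delta$. So with probability tending to one its minimum lies in $|r-1|\le\delta$. There, by Lemma 2.5, it is at least $Y(b)-2\tau t-O_P(T\delta^{1/3})$. Letting $\delta\to0$ gives, uniformly in $b$,
$$F_k(Xb/\sqrt m)=Y(b)-2\tau t+o_P(T).$$

*Step 2.* For $a\in\mathcal S(L)$ put $b=U_p^{-1}a_{\le p}$, so that $Xb/\sqrt m=Va_{\le p}$. The discarded part obeys
$$\|Va_{>p}\|_1\le\sqrt m\,LT^2/p=o(T).$$
By (2.9), $\|b-a\|=o_P(1)$. Since $U_p^{-1}$ is upper triangular, $\|b_{>j}\|\le\|U_p^{-1}\|\,\|a_{>j}\|$. So, with probability tending to one, $b/\|b\|\in\mathcal S(2L)$ for all such $a$. Step 1, homogeneity and Lemma 2.5 now give the estimate for $F_k(Va)$.

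*Step 3.* For unit $v$ we have $\|Rv-v\|_1\le\|R-I\|_F=O_P(1)$. This finishes the proof if $T\to\infty$. Suppose then that $T=1$, and put $v=Va$.

For a set $I$, let $c^I_i=|v_i|$ on $I$ and $c^I_i=-|v_i|$ off $I$. If $I$ and $I'$ index the $k$ largest moduli in $v$ and $Rv$ respectively, then
$$\sum_ic_i^I(R_i-1)\le F_k(Rv)-F_k(v)\le\sum_ic_i^{I'}(R_i-1).$$
Choose a Lipschitz function χ with $|\chi(u)|\le|u|$, equal to $|u|\,\mathrm{sgn}(|u|-\tau)$ when $||u|-\tau|\ge\delta$. Put $c_i(a)=m^{-1/2}\chi(\sqrt m\,v_i)$. By Lemma 2.6, both $c^I$ and $c^{I'}$ lie within $O(\sqrt\delta)+o_P(1)$ of $c(a)$ in Euclidean norm. By (2.5), it suffices to show for fixed δ that
$$\sup_{a\in\mathcal S(L)}\Big|\sum_ic_i(a)(R_i-1)\Big|=o_P(1).$$

This sum is $O_P(1)$-Lipschitz in $a$. When $T=1$, the set $\mathcal S(L)$ has finite nets not depending on $n$. So we may fix a unit vector $a\in\mathbf R^l$, with $l$ fixed, and condition on $S$ and the first $l$ columns of $V$. Then $c=c(a)$ is fixed, with $\|c\|\le1$ and $\|c\|_\infty=o_P(1)$. By (2.5),
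$$2\sum_ic_i(R_i-1)=\sum_ic_i(R_i^2-1)+o_P(1)=\mathrm{tr}\big(\mathrm{diag}(c)\,V(S^2-I)V^T\big)+o_P(1).$$

The first $l$ columns of $V$ contribute $o_P(1)$. The rest has the form $\mathrm{tr}(AOBO^T)$, with $O$ Haar orthogonal of order $m-l$. Here $\|A\|_F\le1$ and $\|B\|=O_P(1)$. Also $\mathrm{tr}B=O_P(1)$, because $\|G\|_F^2=m+O_P(1)$.

The conditional mean is $\mathrm{tr}A\,\mathrm{tr}B/(m-l)=O_P(m^{-1/2})$. The conditional variance is $O(\|A\|_F^2\|B\|_F^2/m^2)=O_P(1/m)$. QED

### 2.4 Attaining the Bound

**Proof of Lemma 2.1.** Suppose $C>(1+\eta)2n/(xT^2)$. Take an error $e$ witnessing this, and normalize $V^TR^{-1}e$ to a unit vector $a$. By (2.5) and (2.8), $a\in\mathcal K(x)$ and $F_k(RVa)\ge0$. Lemma 2.7 gives $M_n(x)\ge2\tau t/T-o_P(1)$. This proves the first implication.

For the second, let $a$ attain $M_n(x)$ and put $\beta=RVa$. By Lemma 2.7 we may assume that $F:=F_k(\beta)\ge\eta T/2$. Let $I$ index the $k$ largest moduli in β, and set
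$$\epsilon=\frac{xT^2}{2n},\qquad\alpha_0=-\beta_I,\qquad y=\Phi(\alpha_0+\beta/2).$$
Both $\alpha_0$ and $\alpha_0+\beta$ are feasible, and $\|\alpha_0+\beta\|_1=\|\alpha_0\|_1-F$. We show that a minimizer must lie almost as far from $\alpha_0$ as this competitor does.

Write $\hat\alpha_{1,\epsilon}=\alpha_0+RVa'$ and $a''=(a+a')/2$. By optimality and convexity,
$$\|\alpha_0+RVa''\|_1\le\|\alpha_0\|_1-F,\qquad\|Sa''\|\le2\epsilon.$$
For every vector $e$,
$$\|\alpha_0\|_1-\|\alpha_0+e\|_1\ \le\ \ell(e):=\sum_{i\in I}\mathrm{sgn}(\beta_i)e_i-\|e_{I^c}\|_1\ \le\ F_k(e).$$

Suppose that $\|a'\|\le1-\eta/2$. Then $\eta/4\le\|a''\|\le1-\eta/4$. So $b=a''/\|a''\|$ lies in $\mathcal K(4x/\eta)$, and
$$F_k(RVb)\ge\ell(RVb)\ge\frac{F}{1-\eta/4}\ge F+\frac{\eta^2T}8.\tag{2.10}$$

By Lemma 2.6 and the comments after it, $m^{-1/2}\ell(RVb)=\mathcal L(\langle a,b\rangle)+o_P(1)$, where
$$\mathcal L(q)=q\,E|Z|1_{\{|Z|>\tau\}}-E|Z_q|1_{\{|Z|\le\tau\}}.$$
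This function is continuous. By (2.1) and the conditional Jensen inequality, it is negative on $[-1,1)$. Since $\ell(RVb)>0$, we conclude that $\|a-b\|=o_P(1)$.

Lemmas 2.5 and 2.7 then give $F_k(RVb)=F+o_P(T)$, contradicting (2.10). Hence $\|a'\|>1-\eta/2$. By (2.5), $\|\hat\alpha_{1,\epsilon}-\alpha_0\|\ge1-\eta$. Dividing by ε proves the claim. QED

### 2.5 The Maximum of the Gaussian Field

Here $T\to\infty$. Let $\tilde\xi$ be a nonzero Taylor polynomial of ξ, and let $\tilde H$ be the centered Gaussian field with covariance $\tilde\xi(\langle a,b\rangle)$. Split the coordinates into finitely many blocks $a^{(s)}$, of sizes $(\lambda_s+o(1))T^2$ with $\lambda_s>0$. For positive $r_s$ with sum 1, let $\mathbb T_r$ be the product of the spheres $\|a^{(s)}\|^2=r_s$, with uniform probability measure.

**Lemma 2.8** (Bates and Sohn [1]) *For $\theta>0$, the quantity $(\theta T^2)^{-1}E\log\int_{\mathbb T_r}e^{\theta T\tilde H}$ converges to*
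$$\frac12\inf\Big\{\sum_s\Big[r_sb_s+\int_0^1\frac{\lambda_s\tilde\xi''}{b_s-g}-\frac{\lambda_s}\theta\Big(1+\log\frac{\theta r_sb_s}{\lambda_s}\Big)\Big]-\int_0^1g\Big\}.$$
*Here $g(q)=\int_q^1\gamma\tilde\xi''$. The infimum is over nondecreasing $\gamma:[0,1)\to[0,\theta]$ and $b_s>g(0)$.*

This is their Parisi formula for the covariance $\tilde\xi(\sum r_sq_s)$, which is convex in the block overlaps $q_s$, as their theorem requires. For this covariance their functional depends on the overlap path only through $q=\sum r_sq_s$, which we use as the variable of integration. Our γ is θ times the overlap distribution function, and their multipliers are $\theta r_sb_s/\lambda_s$.

We now pass to zero temperature and add an ellipsoidal constraint. For a single sphere, zero-temperature formulas are due to [5, 14].

**Lemma 2.9** *Attach levels $0=u_0<u_1<\cdots$ to the blocks, and let $\sigma>0$. Then*
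$$T^{-1}E\max\Big\{\tilde H(a):\|a\|=1,\ \sum_su_s\|a^{(s)}\|^2\le\sigma\Big\}$$
*converges to*
$$\inf\ \frac12\Big\{\nu\sigma+\int_0^1\Big[\kappa+\sum_s\frac{\lambda_s\tilde\xi''}{\kappa+\nu u_s}\Big]\Big\},$$
*where $\nu\ge0$ and κ is admissible for $\tilde\xi$.*

**Proof.** Let $\theta\to\infty$ in Lemma 2.8. A δ-ball in $\mathbb T_r$ has measure at least $e^{-c_\delta T^2}$. So, by Lemma 2.5, the normalized logarithmic integral approaches $T^{-1}E\max_{\mathbb T_r}\tilde H$, uniformly for large $T$.

In the variational formula, put $w_s=b_s-g(0)$ and $\kappa_0=g(0)-g$. Without its logarithmic term, the functional becomes
$$\frac12\Big\{\sum_sr_sw_s+\int_0^1\Big[\kappa_0+\sum_s\frac{\lambda_s\tilde\xi''}{w_s+\kappa_0}\Big]\Big\}.\tag{2.11}$$
For fixed $(w,\gamma)$, the omitted term tends to zero. Near-minimizers have $b_s=O(\theta)$, since $g(0)\le\theta$ and (2.11) is at least $\frac12\sum r_sw_s$. For them the omitted term is at least $-O(\theta^{-1}\log\theta)$. Thus $T^{-1}E\max_{\mathbb T_r}\tilde H$ converges to the infimum of (2.11) over $w_s>0$ and bounded γ.

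By Lemma 2.5, finitely many $\mathbb T_r$ approximate the constraint set. Each of their maxima has variance $O(1)$. So the desired limit is the supremum of these infima over the polytope
$$r\ge0,\qquad\sum r_s=1,\qquad\sum u_sr_s\le\sigma.$$
The infimum is concave in $r$, so including the boundary does not change this supremum.

The functional (2.11) is affine in $r$ and convex in $(w,\gamma)$, so the minimax theorem applies. Linear programming duality gives
$$\max_r\sum_sr_sw_s=\min\{\mu+\nu\sigma:\ \nu\ge0,\ \ w_s\le\mu+\nu u_s\text{ for all }s\}.$$
The rest of (2.11) decreases in each $w_s$, so we may take $w_s=\mu+\nu u_s$. Here $\mu=w_0>0$. Put $\kappa=\mu+\kappa_0$. QED

**Proof of Lemma 2.2.** Condition on $S$. By Lemmas 2.3 and 2.4, it suffices to treat deterministic $z_j$ for which the counting measures converge to ϖ and $\mathcal K(x)\subset\mathcal S(L)$. The maximum of $Y$ over $\mathcal K(x)$ is a 1-Lipschitz function of $X$, so its variance is at most 1. We need only find its mean.

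*Step 1: replacing $Y$ by $H$.* We use Lindeberg replacement in a free energy. See [4] for this kind of universality argument, and [7, 16] for related uses of spin glass models.

Let $\mathcal A$ be a δ-net of $\mathcal K(x)$ with $\log|\mathcal A|\le c_\delta T^2$. For a function $y$ on $\mathcal A$, put
$$\Theta(y)=(\theta T)^{-1}\log\sum_{a\in\mathcal A}e^{\theta Ty(a)}.$$
This is within $c_\delta T/\theta$ of $\max y$.

Write $H=m^{-1/2}\sum_iH_i$ with independent copies $H_i$. Replace the summands $f(\langle X_i,\cdot\rangle)$ of $Y$ by the $H_i$, one at a time. Let $w$ be either summand, and let $y$ be the normalized sum of the others. In the Taylor expansion of $s\mapsto\Theta(y+sw/\sqrt m)$, the terms through second order have the same mean for both choices of $w$.

Let $\langle\cdot\rangle_s$ denote averaging over $\mathcal A$ with the Gibbs weights of $y+sw/\sqrt m$. The third derivative is at most $8\theta^2T^2m^{-3/2}\langle|w|^3\rangle_s$ in modulus. When $\theta T\le\sqrt m$ and $0\le s\le1$, Jensen's inequality gives
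$$\langle|w|^3\rangle_s\le\langle|w|^3e^{|w|}\rangle_0\,\langle e^{|w|}\rangle_0.$$
The weights at $s=0$ are independent of $w$, and each $w(a)$ is subgaussian with bounded norm. So the right side has bounded mean, by Cauchy–Schwarz.

The total replacement error is $O(\theta^2T^2/\sqrt m)=o(T)$. Letting $n\to\infty$, then $\theta\to\infty$, then $\delta\to0$, we obtain
$$E\max_{\mathcal K(x)}Y=E\max_{\mathcal K(x)}H+o(T).$$

*Step 2: reduction to blocks.* Suppose $x>0$, and fix a large integer $i$. Replace ξ by its Taylor polynomial $\xi_i$ of degree $i$. The remainder field has increments of variance at most $(1-\xi_i'(1))\|a-b\|^2$.

Next discard the coordinates with $z_j^2\ge i$ and renormalize. This moves each point of $\mathcal K(x)$ by $O(x/\sqrt i)$. By Lemma 2.5, the two changes alter $T^{-1}E\max H$ by an amount that tends to zero as $i\to\infty$, uniformly in $n$.

Round the remaining $z_j^2$ down to multiples of $1/i$, forming blocks. The constraint then lies between the block constraints with $\sigma=x^2-1/i$ and $\sigma=x^2$. The lowest bin has positive ϖ-mass. Bins of zero mass contain $o(T^2)$ indices; discard them for the lower bound, and merge them into the lowest block for the upper bound.

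Lemma 2.9 now applies. Write $\mathcal P_i(\nu,\mu,\gamma)$ for its functional, with either value of σ.

*Step 3: removing the approximations.* Let $\mathcal P(\nu,\mu,\gamma)$ be the functional in (2.6). By (2.7), the coefficient of $\xi''$ there is $\int(\kappa+\nu u)^{-1}\varpi(du)$. Since $\xi_i''\to\xi''$ in $L^1$, we have $\mathcal P_i\to\mathcal P$ uniformly on sets where $\nu,\mu,\gamma$ are bounded and $\nu,\mu$ are bounded away from zero. In particular, $\limsup_i\inf\mathcal P_i\le\inf\mathcal P$.

Conversely, near-minimizers of $\mathcal P_i$ have ν, μ and $\int\kappa$ bounded. Increase ν and μ by η, at cost $O(\eta)$. Since
$$\int_0^1\kappa\ge\gamma(1-\delta)\int_{1-\delta}^1(1-q)\,\xi_i''(q)\,dq,$$
the value $\gamma(1-\delta)$ is bounded uniformly in $i$. Cap γ at this value. This does not increase $\int\kappa$, and it increases the other integral by at most $c_\eta\int_{1-\delta}^1\xi''$.

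The parameters now lie in a set of uniform convergence. Let $i\to\infty$, then $\delta\to0$, then $\eta\to0$. This gives $\inf\mathcal P_i\to\mathcal E(D,x)$.

Finally, if $x=0$ and $D>0$, then $\mathcal K(0)=\mathbf S^{d-1}$ is a single block, and ν drops out. The same argument gives the limit $\inf_\kappa\frac12\int(\kappa+D\xi''/\kappa)=\mathcal E(D,0)$. QED

## 3 The Case $m=n+o(n)$

Now Φ has a null space of dimension $d=m-n$, which competes with the small positive singular values. Put
$$E_0=\mathcal E(1,0)=\inf_{\kappa\text{ admissible}}\frac12\int_0^1\Big(\kappa+\frac{\xi''}\kappa\Big).$$

For fixed $d$, the rescaled singular values again converge [17], now with $\zeta_1=\cdots=\zeta_d=0$. Define $W_d(t)$ by (2.3) using this sequence. It may equal zero.

**Theorem 3.1** *Let Φ be $n$ by $m=n+d_n$, with independent columns uniform on $\mathbf S^{n-1}$. Write $k=\rho^*m-t_n\sqrt m$.*

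*(a) Suppose $t_n\to\infty$, $t_n=o(\sqrt n)$ and $d_n/t_n^2\to D<\infty$. If $E_0\sqrt D<2\tau$, the equation $\mathcal E(D,x)=2\tau$ has a unique root $x_D>0$, and*
$$(\rho^*-k/m)^2\,C(\Phi,k)\to2/x_D\quad\text{in probability.}$$
*If $E_0\sqrt D>2\tau$, then $C(\Phi,k)=\infty$ with probability tending to one.*

*(b) If $d_n=d$ is fixed and $t_n\to t\in\mathbf R$, then $2n/C(\Phi,k)$ converges in law to $W_d(t)$.*

**Corollary 3.1** *Let $d\to\infty$ with $d=o(n)$. Let $k^*$ be the largest $k$ such that every $k$-sparse $\alpha_0$ is the unique minimal $\ell^1$-norm solution of $\Phi\alpha=\Phi\alpha_0$. Then*
$$k^*=\rho^*n-\Big(\frac{E_0}{2\tau}+o_P(1)\Big)\sqrt{nd}.$$

Numerically, $E_0/(2\tau)\approx0.31$.

### 3.1 Proof Outline

All the lemmas of Section 2 were proved under (2.4), so they apply here.

**Proof of Theorem 3.1.** By (2.6), $\mathcal E(D,x)$ is an infimum of increasing affine functions of $x^2$. It is therefore concave and nondecreasing in $x^2$, and continuous on $[0,\infty)$. Rescaling κ gives $\mathcal E(D,0)=E_0\sqrt D$. Since $\mathcal E(D,x)\ge\sqrt{2Jx}$ is unbounded, concavity makes it strictly increasing.

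This gives the unique root $x_D$. Lemmas 2.1 and 2.2, with $T=t_n$, give the limit in (a).

If $E_0\sqrt D>2\tau$, Lemmas 2.2 and 2.7 with $x=0$ produce, with probability tending to one, a null vector β with $F_k(\beta)>0$. Take $I$ attaining $F_k(\beta)$, and put $\alpha_0=-\beta_I$ and $y=\Phi\alpha_0$. For every $\epsilon>0$,
$$\|\hat\alpha_{1,\epsilon}\|_1\le\|\alpha_0\|_1-F_k(\beta).$$
The error thus stays bounded away from zero as $\epsilon\to0$, and $C=\infty$.

The proof of Theorem 2.1(b) never used $\zeta_1>0$ in showing that $W_n$ converges. It therefore proves (b) as well. QED

**Proof of Corollary 3.1.** Unique recovery of all $k$-sparse vectors holds exactly when $F_k<0$ on the nonzero null vectors of Φ. Take $T=\sqrt d$ and $t\sim c\sqrt d$. By Lemmas 2.2 and 2.7,
$$\max_{a\in\mathcal K(0)}F_k(RVa)=\big(E_0-2\tau c+o_P(1)\big)\sqrt d.$$
The sign changes at $c=E_0/(2\tau)$. Since $d=o(\sqrt{nd})$, we may replace $m$ by $n$ in the resulting formula for $k^*$. QED
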